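\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=0.8in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\safe}{\mathfrak m}
\newcommand{\rmax}{\rho_{\max}}
\allowdisplaybreaks

\title{On hidden oscillations and the safe gain margin of antithetic integral feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic antithetic integral controller in feedback with a cascade of $n\ge2$ stable first-order linear stages. All solutions of this loop are known to be bounded, and its stability is usually judged by linearization. We determine how far that judgment can be trusted. Let $R$ be the ratio of the equilibrium turnover rates of the two controller species. For every $R\ge3$ and every $n\ge2$, there are rates for which an exponentially stable equilibrium coexists with an attracting periodic orbit. We then consider the smallest linear gain margin that guarantees global asymptotic stability for all cascades with a given $R$. We show that it is finite for every $R$ and asymptotic to $\frac{\pi}{2\sqrt3}\sqrt{R/\log R}$ as $R\to\infty$. In particular, no fixed gain margin certifies regulation, even for the standard four-dimensional model.
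\end{abstract}

\section{Introduction}
\label{sec:introduction}

An integral controller removes steady-state error only if the loop converges to its equilibrium. Designers usually check this on the linearization, and leave a gain margin to absorb what the linear model omits. Biomolecular controllers are strongly nonlinear, and large perturbations are routine in cells. It is therefore natural to ask how much margin is enough.

We study this question for the antithetic integral controller (AIC) of Briat, Gupta, and Khammash~\cite{AFC2016}, which has been implemented in living cells~\cite{Aoki2019}. Its linear stability is well understood~\cite{Olsman2019,Briat2020}. With a two-stage plant it can oscillate, and in simulations the oscillations appear to begin when the linearization becomes unstable~\cite{OlsmanForni}.

Several global results are also available. Loops with cascade plants have a Poincar\'e--Bendixson property~\cite{MPS1990,Margaliot-CDC}, and periodic orbits arise when the equilibrium is unstable~\cite{Katz2025}. Wafi, de Oliveira, and Sontag proved that all solutions are bounded for any stable positive linear plant~\cite{Wafi2026}. The same authors then isolated the mechanism in the persistent-input/persistent-output (PIPO) and persistent-input/transient-output (PITO) properties~\cite{PIPO2026}: a large control signal eventually produces a large output, which shuts the control off. Jongeneel proved global asymptotic stability for first-order plants~\cite{Jongeneel2026}.

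These results leave open whether a locally stable AIC loop with two or more stages must converge. The PIPO/PITO mechanism ends each large excursion, but it does not say whether one excursion can launch the next. Stable equilibria can coexist with periodic orbits in cyclic feedback systems with suitably chosen nonlinearities~\cite{JAS}, and such orbits are called hidden oscillations~\cite{Leonov2013}. In the AIC loop, however, the only nonlinearity is one mass-action reaction.

Our first result is that this reaction suffices. Let $R$ be the ratio of the equilibrium turnover rates of the two controller species. When they annihilate one-to-one, $R$ is the ratio of their equilibrium concentrations, sensor over actuator. For every $R\ge3$ and every cascade length $n\ge2$, there are rates for which a stable equilibrium coexists with an attracting periodic orbit (Theorem~\ref{thm:hidden}).

Our main result measures the failure. Let $\safe(R)$ be the least gain margin beyond which every AIC loop with ratio $R$ and a cascade plant is globally asymptotically stable. We prove that $\safe(R)$ is finite and that
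\[
\safe(R)\sim\frac{\pi}{2\sqrt3}\sqrt{\frac{R}{\log R}}\qquad(R\to\infty)
\]
(Theorem~\ref{thm:main}). The upper bound is uniform in the number of stages and in their rates. The lower bound is already attained with two stages.

The lower bound uses the perturbation theories of Fenichel and Pontryagin~\cite{Fenichel,Pontryagin}, around a Hamiltonian limit related to Goodwin's conservative oscillator~\cite{Goodwin}. The upper bound starts from an energy balance of Popov type. It shows that, for large $R$, a periodic orbit of a loop with a large margin consists of one short pulse of the actuator followed by a long recovery. We compare the energy that the pulse can gain with the energy that the recovery must lose.

Section~\ref{sec:prelim} introduces the loop and its gain margin. Section~\ref{sec:main} constructs the hidden oscillations and states the main theorem. Section~\ref{sec:sufficient} proves the upper bounds, and Section~\ref{sec:conclusion} discusses what remains open.

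\section{Preliminary Definitions}
\label{sec:prelim}

We write $c_+=\max\{c,0\}$. For a periodic function $\xi$, $\avg{\xi}$ is its time average and $\|\xi\|=\avg{\xi^2}^{1/2}$. For a probability measure $k$ on $[0,\infty)$, we write $(k*\xi)(t)=\int\xi(t-\sigma)\,k(d\sigma)$. If $k$ has mean $\lambda>0$, its \emph{tail density} is the probability density $j(\sigma)=k((\sigma,\infty))/\lambda$. For bounded $\xi$ with bounded derivative,
\begin{equation}
\label{eq:tail}
k*\xi=\xi-\lambda\, j*\dot\xi .
\end{equation}

\subsection{Problem Setup}

The controller and the plant are
\[
C:\ \begin{cases}\dot z_1=\alpha_1-\alpha_2z_1z_2,\\ \dot z_2=\alpha_3x_n-\alpha_4z_1z_2,\end{cases}
\qquad
P:\ \ \dot x_i=\beta_ix_{i-1}-\gamma_ix_i,\quad i=1,\dots,n,\quad x_0=z_1 .
\]
All constants are positive, all states are nonnegative, and $n\ge2$. The case $n=2$ is the standard four-dimensional model. With $G=\prod_i\beta_i/\gamma_i$, the unique equilibrium has $z_1^*=\alpha_1\alpha_4/(\alpha_2\alpha_3G)$ and $z_2^*=\alpha_3G/\alpha_4$. Define
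\[
a:=\alpha_2z_2^*,\qquad b:=\alpha_4z_1^*,\qquad R:=\frac ab,\qquad L:=\frac{ab}{a+b}.
\]
Thus $a$ and $b$ are the turnover rates of $z_1$ and $z_2$. We call $R$ the \emph{imbalance}.

Divide each state by its equilibrium value, and write $\rho=z_1/z_1^*$ and $\zeta=z_2/z_2^*$. The loop becomes
\begin{equation}
\label{eq:loop}
\dot\rho=a(1-\rho\zeta),\qquad \dot\zeta=b(y-\rho\zeta),\qquad
\dot x_i=\gamma_i(x_{i-1}-x_i),\qquad x_0=\rho,\quad y=x_n .
\end{equation}
All positive values of $a,b,\gamma_i$ occur. In terms of the error $e=y-1$ and the integral state $p=\zeta/b-\rho/a$, the controller reads
\begin{equation}
\label{eq:p}
\dot p=e,\qquad \dot\rho=a-b\rho^2-ab\,\rho p .
\end{equation}
We will repeatedly use the functions
\[
f(\rho):=\frac a\rho+b\rho\ \ge\ 2\sqrt{ab},\qquad g(\rho):=\frac{ab\,\rho}{f(\rho)} .
\]
They are the relaxation rate and the incremental gain of the controller at actuator level $\rho$. Note that $g(1)=L$.

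The linearization of \eqref{eq:loop} has the loop transfer function
\[
\mathcal L(s)=\frac{L}{s\prod_{i=0}^n(1+s/\gamma_i)},\qquad \gamma_0:=a+b .
\]

\begin{definition}[gain margin and safe margin]
The \emph{gain margin} $M$ of \eqref{eq:loop} is the largest number such that all zeros of $1+\mu\mathcal L$ have negative real part for every $0<\mu<M$. The \emph{safe margin} $\safe(R)$ is the infimum of the $\mu\ge1$ with the following property: every loop \eqref{eq:loop} with imbalance $R$ and $M>\mu$, of any length $n\ge2$ and with any rates, has a globally asymptotically stable equilibrium.
\end{definition}

The linearization is exponentially stable exactly when $M>1$. If this always implied global stability, we would have $\safe\equiv1$.

\subsection{Two preparatory facts}

The first fact reduces global stability to a question about periodic orbits.

\begin{lemma}
\label{lem:PB}
If $M>1$ and \eqref{eq:loop} has no nonconstant periodic solution, then the equilibrium is globally asymptotically stable. Along a nonconstant periodic solution, each of $p,\rho,y$ has exactly two critical points per least period.
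\end{lemma}

\begin{proof}
All solutions are bounded~\cite[Theorem~1]{Wafi2026}, so the first equation in \eqref{eq:loop} gives $\liminf\rho>0$. By \eqref{eq:p}, on $\{\rho>0\}$ the variables $(p,\rho,x_1,\dots,x_n)$ form a monotone cyclic feedback system. For such systems, Mallet-Paret and Smith~\cite{MPS1990} proved two facts. A compact omega-limit set without equilibria is a periodic orbit. Moreover, for each coordinate $\xi$, a periodic orbit projects to a regular simple closed curve in the $(\xi,\dot\xi)$-plane.

The first fact gives the first claim. For the second claim, the curve crosses the axis $\dot\xi=0$ transversally, and upward and downward crossings alternate along the axis. The curve moves right above the axis and left below it. The two rightmost crossings are therefore joined both above and below the axis, so there are no others.
\end{proof}

The second fact expresses the margin through the time constants.

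\begin{lemma}
\label{lem:margin}
Let $\gamma_{\min}=\min_{0\le i\le n}\gamma_i$, and let $\tau=\sum_{i=0}^n1/\gamma_i-1/\gamma_{\min}$. Then $1\le ML\tau\le4$. Moreover, $ML\tau\to1$ as $\gamma_{\min}\tau\to0$, uniformly in $n$ and the rates.
\end{lemma}

\begin{proof}
The modulus and the phase of $\mathcal L(i\nu)$ decrease in $\nu>0$. Hence $M=1/|\mathcal L(i\nu)|$ at the frequency where the angles $\phi_i=\arctan(\nu/\gamma_i)$ sum to $\pi/2$. Let primes denote omission of one slowest stage, and put $\vartheta=\sum'\phi_i$. Then
\[
ML\tau=\frac{\sum'\tan\phi_i}{\sin\vartheta\,\prod'\cos\phi_i}\ \ge\ \frac{\vartheta}{\sin\vartheta}\ \ge\ 1 .
\]
The remaining angles are at most $\pi/4$, so $\tan\phi_i\le4\phi_i/\pi$ and $\cos\phi_i\ge2^{-2\phi_i/\pi}$. With $\sin\vartheta\ge2\vartheta/\pi$, this gives $ML\tau\le4$. Finally, $\sum'\tan\phi_i\le\tan\vartheta$ and $\prod'\cos\phi_i\ge\cos\vartheta$ give $ML\tau\le1/\cos^2\vartheta$. Since $\vartheta\le\nu\tau$ and $\tan\vartheta=\gamma_{\min}/\nu$, we have $\vartheta^2\le\gamma_{\min}\tau$.
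\end{proof}

\section{On the gain margin required for global stability}
\label{sec:main}

Informally, the linearization sees only the gain $g(1)$. When $R$ is large, $g(\rho)$ grows like $b\rho^2$ until it saturates at $a=Rb$. A large excursion therefore meets a much higher gain than the one for which the loop was designed. The following theorem shows that this can sustain an oscillation.

\begin{theorem}
\label{thm:hidden}
Fix $R\ge3$, $n\ge2$, and positive rates $\gamma_1,\dots,\gamma_{n-1}$. There is $b>0$ such that, for $a=Rb$ and all sufficiently small $\gamma_n$, the loop \eqref{eq:loop} has an exponentially stable equilibrium and at least two hyperbolic periodic orbits, one of which is attracting. As $R\to\infty$, $b$ can be chosen so that in addition
\[
M\ge\Big(\frac{\pi}{2\sqrt3}-o(1)\Big)\sqrt{\frac R{\log R}} .
\]
\end{theorem}

\begin{proof}
Measure time in units of $1/b$, so that $b=1$ and $a=R$. Choosing $b$ now amounts to choosing $\tau_f=\sum_{i=1}^{n-1}1/\gamma_i$. For small $\gamma_n$, Lemma~\ref{lem:margin} gives
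\begin{equation}
\label{eq:Mlower}
M\ge\frac1{L\,(\tau_f+1/(1+R))}.
\end{equation}
In particular, $M>1$ whenever $\tau_f<\tau_H:=1/g(1)-1/f(1)$.

\emph{Reduction to the plane.} Put $\gamma_n=\eps^2$ and $e=\eps W$, and let primes denote derivatives with respect to $\eps t$. Then $p'=W$ and $W'=x_{n-1}-1-\eps W$, while $\rho,x_1,\dots,x_{n-1}$ are fast. At $\eps=0$ the fast variables rest at $r(p)$, the positive solution of $p=1/r-r/R$. This solution satisfies $dr/dp=-g(r)$. The fast eigenvalues are $-f(r),-\gamma_1,\dots,-\gamma_{n-1}$.

By Fenichel's theorem~\cite{Fenichel}, over any compact disk in the $(p,W)$-plane there is an exponentially attracting locally invariant manifold, depending smoothly on small $\eps$. Expanding the fast equations on it gives $\rho=r+\eps Wg/f+O(\eps^2)$ and $x_i=x_{i-1}+\eps Wg/\gamma_i+O(\eps^2)$. The reduced system is therefore
\[
p'=W,\qquad W'=r-1+\eps W\big(\chi(r)-1\big)+O(\eps^2),\qquad \chi:=g\,(\tau_f+1/f).
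\]
At $\eps=0$ it conserves $W^2/2+\Psi$, where
\[
\Psi=\frac{(r-1)^2}{2R}+\log r+\frac1r-1,\qquad \frac{d\Psi}{dp}=1-r .
\]
For an energy level $h>0$, define
\[
I_0=\int\sqrt{(h-\Psi)_+}\,\frac{dr}{g},\qquad I_1=\int\sqrt{(h-\Psi)_+}\,dr,\qquad I_2=\int\sqrt{(h-\Psi)_+}\,\frac{dr}{f},
\]
and $\hat\tau(h):=(I_0-I_2)/I_1$. The change of energy in one turn is
\[
2\sqrt2\,\eps\,I_1(h)\big(\tau_f-\hat\tau(h)\big)+O(\eps^2).
\]
By Pontryagin's theorem~\cite{Pontryagin}, each simple zero of $\tau_f-\hat\tau$ yields a hyperbolic periodic orbit for small $\eps$. The orbit is attracting if $\tau_f-\hat\tau$ decreases through zero. It lies in the positive orthant, because $\zeta=1/r+O(\eps)$ and $y=1+O(\eps)$.

We have $\hat\tau(0^+)=\tau_H$. As $h\to\infty$, the integrals $I_1$ and $I_2$ are $O(h)$. On the other hand, $d\Psi/dp\le1$ gives $I_0\ge ch^{3/2}$ for some $c>0$. Thus $\hat\tau(\infty)=\infty$. Suppose that $\hat\tau(h_0)<\tau_H$ for some $h_0$. By Sard's theorem, $\hat\tau$ has a positive regular value $\tau_f$ in any interval $(\hat\tau(h_0)_+,\tau')$ with $\tau'\le\tau_H$. For this $\tau_f$, the function $\tau_f-\hat\tau$ crosses zero upward below $h_0$ and downward above $h_0$. This gives both orbits, together with $M>1$. It remains to find $h_0$.

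\emph{The case $R\ge3$.} Take $\tau_f=\tau_H$, so that $\chi(1)=1$. With $\theta=R/(1+R)\ge3/4$, direct differentiation gives
\[
g''(1)=\theta(8\theta^2-6\theta)\ge0,\qquad (g/f)''(1)=\theta(1-\theta)(24\theta^2-20\theta+2)>0 .
\]
Hence $\chi(r)>1+\chi'(1)(r-1)$ for $r\ne1$ near $1$. Also $\int\sqrt{(h-\Psi)_+}\,(r-1)\,dr/g=0$, because $(r-1)\,dr/g=d\Psi$. It follows that $\tau_HI_1+I_2>I_0$ for small $h$, that is, $\hat\tau(h)<\tau_H$.

\emph{Large $R$.} Put $\ell=\log R$ and $h_0=3\ell/2$. Note that $dr/g=|dp|$. We have $\Psi\ge p-1-\log p$ for $p\ge1$, and the set $\{p\le1,\ \Psi\le h_0\}$ has length $O(1)$. Hence $I_0\le(\frac23+o(1))h_0^{3/2}$. For $1\le r\le\sqrt{2R\ell}$ we have $\Psi\le r^2/(2R)+\ell/2+O(\log\ell)$, so $I_1\ge(\frac\pi4-o(1))\sqrt{2R}\,\ell$. Therefore
\[
\hat\tau(h_0)\le\frac{I_0}{I_1}\le\Big(\frac{2\sqrt3}{\pi}+o(1)\Big)\sqrt{\frac\ell R}.
\]
Choose $\tau_f$ just above this bound and apply \eqref{eq:Mlower}.
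\end{proof}

Since the equilibrium and the orbits are hyperbolic, the coexistence persists on an open set of parameters. Our main result is that no cascade can do asymptotically worse than these examples.

\begin{theorem}
\label{thm:main}
The safe margin of the antithetic controller with cascade plants has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\safe(R)\le4(1+R)^2/R$ for every $R>0$, and $\safe(R)\le25$ for $R\le4$.
\item $\safe(R)>1$ for every $R\ge3$.
\item $\displaystyle\lim_{R\to\infty}\safe(R)\sqrt{\frac{\log R}{R}}=\frac{\pi}{2\sqrt3}$.
\end{enumerate}
All three statements remain true if the safe margin is defined using only cascades of one fixed length $n\ge2$.
\end{theorem}

Theorem~\ref{thm:hidden} gives (ii) and the lower bound in (iii). The upper bounds are proved in the next section. We record one consequence of Theorem~\ref{thm:hidden}.

\begin{corollary}
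For every $\mu>0$, there is a four-dimensional antithetic loop with gain margin greater than $\mu$ that has an attracting nonconstant periodic orbit.
\end{corollary}

\section{Sufficient conditions for global stability}
\label{sec:sufficient}

By Lemma~\ref{lem:PB}, we only need to exclude periodic solutions. Let
\[
\gamma:=\min_{1\le i\le n}\gamma_i,\qquad \bar\tau:=\sum_{i=1}^n\frac1{\gamma_i},\qquad \tau_f:=\bar\tau-\frac1\gamma .
\]
Let $k$ be the impulse response of the plant with one slowest stage removed. It is the law of a sum of independent exponential variables, so it has mean $\tau_f$ and second moment at most $2\tau_f^2$. Its tail density $j$ has mean at most $\tau_f$. Convolutions commute, so every periodic solution satisfies
\begin{equation}
\label{eq:y}
\dot y=\gamma(F-y),\qquad F:=k*\rho>0 .
\end{equation}

\subsection{Estimates along periodic orbits}

For a nonconstant periodic solution, write $u=\rho-1$ and $v=\dot\rho/\rho$. Put
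\[
e_0:=\max(-e)<1,\qquad e_1:=\max e,\qquad e_*:=\max\{e_0,e_1\}.
\]
Since $\dot p=e$, we have $\avg u=\avg e=0$. From \eqref{eq:p},
\begin{equation}
\label{eq:v}
v=\frac a\rho-b\rho-ab\,p,\qquad \dot v=-fv-ab\,e .
\end{equation}

\begin{lemma}
\label{lem:periodic}
Every nonconstant periodic solution satisfies
\begin{gather}
v\le f/4,\qquad |v|\le\sqrt{ab}\,e_*/2,\qquad v\le b\rho, \label{eq:vbounds}\\
\avg{e^2}=\frac{\avg{\rho v^2}}{ab}+\tau_f\avg{\dot e\;j*\rho}, \label{eq:balance}\\
1\le2\max_t(g/f)+2\tau_f\max_tg, \label{eq:sector}\\
L\bar\tau\ge1/4. \label{eq:short}
\end{gather}
\end{lemma}

\begin{proof}
At an extremum of $v$ we have $v=-ab\,e/f$. With $e>-1$ and $f\ge2\sqrt{ab}$, this gives the first two bounds in \eqref{eq:vbounds}. At a positive maximum of $v/\rho$ we have $(f+v)v=-ab\,e$. Hence $v/\rho\le ab/(\rho f)\le b$.

For \eqref{eq:balance}, the first equation in \eqref{eq:v} gives $ab\avg{ue}=-ab\avg{\dot\rho p}=\avg{\rho v^2}$. By \eqref{eq:y} and \eqref{eq:tail},
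\[
\avg{e^2}=\avg{e\;k*u}=\avg{ue}+\tau_f\avg{\dot e\;j*\rho}.
\]

For \eqref{eq:sector}, note that $\dot f=\varsigma vf$ with $|\varsigma|<1$. Multiply the second equation in \eqref{eq:v} by $\rho^mv/f$, for $m=1,2$, and average:
\[
\Big\langle\rho^mv^2\Big(1-\frac{(m-\varsigma)v}{2f}\Big)\Big\rangle=-ab\,\avg{\rho^mve/f}.
\]
By \eqref{eq:vbounds}, the inner bracket is at least $3/4$ for $m=1$ and at least $5/8$ for $m=2$. The Cauchy--Schwarz inequality then gives
\[
\frac{\avg{\rho v^2}}{ab}\le\frac{16}9\max(g/f)\,\|e\|^2,\qquad \|\dot\rho\|\le\frac85\max g\;\|e\| .
\]
Since $|\avg{\dot e\;j*\rho}|\le\|e\|\,\|\dot\rho\|$, inequality \eqref{eq:sector} follows from \eqref{eq:balance}.

For \eqref{eq:short}, apply \eqref{eq:tail} to the whole plant. This shows that $p$ is an antiderivative of $u$ minus $\bar\tau\,\bar j*u$, for a probability density $\bar j$. Hence $-\avg{up}\le\bar\tau\|u\|^2$. By \eqref{eq:v}, $-ab\avg{up}=\avg{(b+a/\rho)u^2}$. Therefore
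\begin{equation}
\label{eq:popov}
b+a/\rmax\le ab\,\bar\tau=(a+b)L\bar\tau .
\end{equation}
Suppose that $L\bar\tau<1/4$. If $a\le b$, this already contradicts \eqref{eq:popov}. If $a>b$, then $b\bar\tau<1/2$. The last bound in \eqref{eq:vbounds} says that
\begin{equation}
\label{eq:recip}
1/\rho(t-\sigma)\le1/\rho(t)+b\sigma\qquad(\sigma\ge0).
\end{equation}
Let $\rho_1$ be the value of $\rho$ when $p$ is minimal. At that time $y=1$, so Jensen's inequality gives $1\ge1/(1/\rho_1+b\bar\tau)$, and $\rho_1<2$. Evaluating \eqref{eq:v} at that time and at the maximum of $\rho$ gives
\[
a/\rho_1-2b\rho_1\le ab\min p\le a/\rmax-b\rmax .
\]
Thus $\rmax\le2\rho_1<4$, which contradicts \eqref{eq:popov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose that there is a nonconstant periodic solution. If $a+b<\gamma$, then $\tau=\bar\tau$, and Lemma~\ref{lem:margin} with \eqref{eq:short} gives $M\le16\le4(1+R)^2/R$. Otherwise $\tau=\tau_f+1/(a+b)$, and Lemma~\ref{lem:margin} gives $M\le4(a+b)/L=4(1+R)^2/R$. This is at most $25$ for $1/4\le R\le4$. For $R\le1/4$, use $g\le a=(1+R)L$ and $g/f\le\sqrt R/2$ in \eqref{eq:sector}. We obtain $1\le1/2+10/M$, so $M\le20$.
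\end{proof}

\subsection{The gain of a pulse and the cost of a recovery}

We next prove the two inequalities that determine the constant in (iii). The first concerns the limiting shape of an actuator pulse. It can be pictured as a bounce off a spring whose force is delayed, and it bounds the speed of the rebound in terms of the mean delay alone.

\begin{lemma}[Gain of a pulse]
\label{lem:pulse}
Let $k$ be a probability measure on $[0,\infty)$ with mean $\lambda<4/\pi$. Let $j$ be its tail density, or $j=\delta_0$ if $\lambda=0$. Suppose that $Z''=-k*Z_+$ on $\mathbb R$, and that $\{Z>0\}$ is a nonempty bounded interval, with slope $Z'=V$ at its left end. Put $J=\int(k*Z_+)(j*Z_+)$. If $\lambda=0$, then $J=\pi V^2/2$. If $\lambda>0$, then
\[
\lambda J\le\frac{E^2-1}{2}\,V^2,\qquad E:=\frac{1+q}{1-q},\quad q:=\frac{\pi\lambda}4 .
\]
\end{lemma}

\begin{proof}
If $\lambda=0$, then $Z_+$ is one arch of a sine of amplitude $V$. Let $\lambda>0$. Since $Z$ is concave, $V>0$, and we may scale so that $V=1$. Put $U(\theta)=\int_{-\infty}^\theta Z_+$ and $N=U(\infty)$. By \eqref{eq:tail},
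\[
Z'=1-k*U=1-U+\lambda\,j*Z_+ .
\]
In particular, $Z'(\infty)=1-N<0$. Integrating by parts and using $\int Z'Z_+=0$, we get
\[
\lambda J=-\int Z''\,(Z'-1+U)=\frac{(N-1)^2-1}{2}.
\]
It therefore suffices to prove that $N\le1+E$.

Let $Z_0$ solve $Z_0''-\lambda Z_0'+Z_0=0$, with $Z_0(0)=0$ and $Z_0'(0)=1$, up to its first positive zero. Its mass $U_0(t)=\int_0^tZ_0$ satisfies $Z_0'=1-U_0+\lambda Z_0$, and its total mass is
\[
N_0=1+E_0,\qquad E_0=\exp\big(\pi\lambda/\sqrt{4-\lambda^2}\big).
\]
Suppose that $N>N_0$. On $(0,N_0)$, regard $Z$, $Z_0$, and $c:=\exp(-\lambda t)$ as functions of the accumulated mass, where $t$ is the time variable of $Z_0$. Then $dc/dU=-\lambda c/Z_0$, and
\[
\frac{d}{dU}\,\frac{c\,(Z^2-Z_0^2)}2=\lambda c\Big(j*Z_+-Z_0-\frac{Z^2-Z_0^2}{2Z_0}\Big)\le\lambda c\,(j*Z_+-Z).
\]
Let $\hat c(\theta)=c(U(\theta))$ while $U(\theta)\le N_0$, and let $\hat c=0$ afterwards. Integration gives
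\[
0<\frac{cZ^2}2\Big|_{U=N_0}\le\lambda\int\hat c\,Z_+\,(j*Z_+-Z_+)\,d\theta .
\]
But $\hat c$ is nonincreasing, so for $\sigma\ge0$,
\[
2\hat c(\theta)Z_+(\theta)Z_+(\theta-\sigma)\le(\hat cZ_+^2)(\theta)+(\hat cZ_+^2)(\theta-\sigma).
\]
The last integral is therefore nonpositive, a contradiction. Hence $N\le1+E_0$.

Finally, $\frac12\log E_0=q(1-4q^2/\pi^2)^{-1/2}$ and $\frac12\log E=\operatorname{artanh}q$. For $m\ge1$, the coefficient of $q^{2m+1}$ is at most $2^{-m-1}$ in the first series and equals $1/(2m+1)$ in the second. Thus $E_0\le E$.
\end{proof}

Between pulses the output decays almost freely, and its overshoot and undershoot are linked through $\Phi(y):=y-1-\log y$. For $0<w<1$, define $\hat w>w$ by $\Phi(1+\hat w)=\Phi(1-w)$, and put
\begin{equation}
\label{eq:D}
D(w):=\int_{1-w}^{1+\hat w}\frac{(y-1)^2}{y}\,dy=\frac{\hat w^2-w^2}{2}.
\end{equation}
The second equality holds because the integrand is $y-1-\Phi'(y)$. As $w\to0$, we have $D(w)\sim2w^3/3$.

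\begin{lemma}[Cost of a recovery]
\label{lem:recovery}
Let $0<w<1$, $s>0$, $0<q\le\sqrt3/2$, and $E=(1+q)/(1-q)$. If $D(w)\le\frac12(E^2-1)(w^2-s)$, then $s\le4q^2/3$.
\end{lemma}

\begin{proof}
Write $w=z(1-x)$ and $\hat w=z(1+x)$. The definition of $\hat w$ is equivalent to $x=\coth z-1/z$. We first show that
\[
z\le\psi(x):=\frac{x(3-x^2)}{1-x^2},
\]
where $\psi$ is Cohen's approximation of the inverse Langevin function~\cite{Cohen}. We have $dx/dz=1-x^2-2x/z$. Wherever $z\ge\psi(x)$, it follows that
\[
\frac{dz}{dx}\le\frac{3-x^2}{(1-x^2)^2}<\frac{3+x^4}{(1-x^2)^2}=\psi'(x).
\]
Since $z-\psi\to0$ as $x\to0$, the bound follows.

By \eqref{eq:D}, the hypothesis is equivalent to
\[
s\le\frac{E^2w^2-\hat w^2}{E^2-1}=z^2\,\frac{(q-x)(1-qx)}{q}.
\]
Hence $\nu:=x/q<1$, and $\xi:=x^2\le3\nu^2/4$. The inequality $(1-\xi/3)^2(1-4\xi/3)\le(1-\xi)^2$ gives $z^2\le9\xi/(1-4\xi/3)$. Therefore
\[
\frac s{q^2}\le9\nu^2(1-\nu)\,\frac{1-\xi/\nu}{1-4\xi/3}.
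\]
If $\nu\le3/4$, the last fraction is at most $1$, and $9\nu^2(1-\nu)\le4/3$. If $\nu>3/4$, the fraction increases with $\xi$, so $s/q^2\le9\nu^2(1-3\nu/4)/(1+\nu)$. This is at most $4/3$, because
\[
16(1+\nu)-27\nu^2(4-3\nu)=(9\nu-7)^2\Big(\nu+\frac29\Big)+\frac{46}9-5\nu>0 . \qedhere
\]
\end{proof}

\subsection{Global stability at large imbalance}

We can now complete the proof of the main theorem. We first show that a periodic orbit must have a large amplitude. We then estimate its recovery and its pulse separately, and compare the two through \eqref{eq:balance}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(iii)]
Suppose that the bound fails. By Lemma~\ref{lem:PB}, there are $\kappa>\pi/(2\sqrt3)$ and a sequence of loops with
\[
R\to\infty,\qquad M\ge\kappa\sqrt{R/\ell},\qquad \ell:=\log R,
\]
each having a nonconstant periodic solution. The lengths and rates may vary along the sequence. All asymptotic notation refers to this sequence, and we pass to subsequences freely. Time integrals without limits are taken over one least period.

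Normalize $b=1$ and $a=R$, so that $L\to1$. Since $M>16$ eventually, the proof of part (i) shows that $\gamma\le a+b$. Lemma~\ref{lem:margin} then gives $\tau_f\le\tau=O(\sqrt{\ell/R})$. Define
\[
A:=\frac{e_0^2}{\gamma},\qquad S:=\sqrt{RA},\qquad \lambda:=\tau_f\sqrt{\gamma R}.
\]
Note that $\gamma\tau_fS=\lambda e_0$.

\medskip
\emph{Step 1: the approach to the pulse.} We have $g\le\rho^2$ and $g/f\le\rho^3/R$, so \eqref{eq:sector} forces $\rmax>R^{1/5}$. At the maximum of $\rho$, \eqref{eq:v} gives $p=1/\rho-\rho/R$. Hence $\min p\le R^{-1/5}$.

By \eqref{eq:v} and \eqref{eq:vbounds}, $1/\rho\le p+2\rho/R$ at all times. Consequently $1/\rho\le p_++\sqrt{2/R}$ and $\rho\ge-Rp/2$. Combine the first of these with \eqref{eq:recip} and Jensen's inequality, and the second with $\dot p\ge-e_0$. This gives
\begin{equation}
\label{eq:Flower}
F\ge\frac1{p_++\eta},\qquad F\ge\frac R2\,(-p-e_0\tau_f),\qquad \eta:=\sqrt{2/R}+\tau_f=O(\sqrt{\ell/R}).
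\end{equation}

Consider the arc on which $p$ decreases from its maximum to its minimum. At its start, $e=0$ and $\dot e\le0$, so $F\le1$ and $\max p\ge1-\eta$. Along the arc $y\le1$, so $d(e^2/2)/dp=\dot e\ge\gamma(F-1)$. Thus, at the point of the arc where $p=p_0\le1/2$,
\begin{equation}
\label{eq:approach}
0\le e^2\le e_0^2-2\gamma\int_{p_0}^{1/2}(F-1)\,dp .
\end{equation}
Taking $p_0=R^{-1/5}$ and using \eqref{eq:Flower}, we get $A\ge2\ell/5-O(1)\ge\ell/3$. In particular $\gamma\le3/\ell$, so $\gamma\tau\to0$. The last part of Lemma~\ref{lem:margin} now gives
\begin{equation}
\label{eq:lambda}
\lambda\le\frac{1+o(1)}\kappa\sqrt{\gamma\ell}=\frac{1+o(1)}{\kappa}\,e_0\sqrt{\ell/A}=O(e_0).
\end{equation}

For $p<0$, \eqref{eq:Flower} gives $F-1\ge F/2\ge\frac R4(-p-e_0\tau_f)_+$. If $\min p<0$, we use this in \eqref{eq:approach} with $p_0=\min p$. In all cases we obtain $-\min p\le(2+\lambda)S/R$. At the maximum of $\rho$ we have $\rho=R/\rho-Rp$, so
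\begin{equation}
\label{eq:rmax}
\rmax\le\sqrt R+(2+\lambda)S=O(S).
\end{equation}

\medskip
\emph{Step 2: the size of the orbit.} By Lemma~\ref{lem:PB}, $\int|\dot\rho|\,dt\le2\rmax$ and $\int\dot e_+\,dt=e_0+e_1$. Multiply \eqref{eq:balance} by $\gamma$ and by the period. With \eqref{eq:vbounds} and \eqref{eq:rmax}, we obtain
\begin{equation}
\label{eq:upper}
\gamma\int e^2\,dt\le O\Big(\frac{e_0^2e_*}{\sqrt A}\Big)+\Gamma,\qquad
\Gamma:=\gamma\tau_f\int\dot e_+\;j*\rho\;dt=O(\lambda e_0e_*).
\end{equation}
On the other hand, $\dot y\ge-\gamma y$. The arc on which $y$ decreases therefore gives
\begin{equation}
\label{eq:lower}
\gamma\int e^2\,dt\ge\int_{1-e_0}^{1+e_1}\frac{(y-1)^2}{y}\,dy\ge\frac{e_*^3}{3(1+e_*)} .
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower}, and using \eqref{eq:lambda}, we get first $e_*=O(e_0)$. Since $A\to\infty$, we then get $e_0=O(\lambda)$, and hence $A=O(\ell)$ by \eqref{eq:lambda}. The middle integral in \eqref{eq:lower} is bounded, so $e_0$ stays away from $1$. We may thus assume that
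\[
e_0\to w\in[0,1),\qquad \ell/A\to\sigma>0,\qquad \lambda\to\lambda_\infty .
\]

\medskip
\emph{Step 3: the recovery.} Using $\dot y\ge-\gamma y$ once more,
\[
\max p-\min p=\int(-e)_+\,dt\ge\frac{\Phi(1-e_0)}\gamma\ge\frac A2 .
\]
Also $\min p\ge-O(S/R)=-o(1)$. Hence $K:=\sqrt{\max p}\to\infty$, and $\gamma K^2\ge(1-o(1))\Phi(1-e_0)$.

We claim that $F=o(1)$ uniformly on $\{p\ge K\}$. If $p(t)\ge K$, then $p\ge K/2$ on $[t-1,t]$, because $\dot p$ is bounded. On that interval $1/\rho=p+(\rho+v)/R\ge K/3$. Earlier times contribute at most $2\tau_f^2\rmax=o(1)$ to $F(t)$, by the second-moment bound on $k$. This proves the claim.

On the arc where $p$ increases from $K$ to $K^2$ we have $y\ge1$, and
\[
\frac d{dt}\Phi(y)=\gamma\Big(\frac Fy-1\Big)\dot p\le-\gamma(1-o(1))\,\dot p .
\]
Therefore $\Phi(1+e_1)\ge(1-o(1))\Phi(1-e_0)$, which means that $e_1\ge(1-o(1))\hat e_0$. Now \eqref{eq:upper} and \eqref{eq:lower} give
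\begin{equation}
\label{eq:cost}
\Gamma\ge(1-o(1))\,D(e_0).
\end{equation}

\medskip
\emph{Step 4: the pulse.} Let $t_1$ be a time at which $p$ is minimal, and rescale by
\[
\theta=\sqrt{\gamma R}\,(t-t_1),\qquad Z=-\frac{Rp}{S},\qquad \varphi=\frac\rho S .
\]
We keep the names $k$ and $j$ for the rescaled measures. Then $k$ has mean $\lambda$ and second moment at most $2\lambda^2$, and $j$ has mean at most $\lambda$. Equations \eqref{eq:p}, \eqref{eq:y}, and \eqref{eq:v} become
\[
Z'=-\frac e{e_0}=O(1),\qquad Z''=-k*\varphi+\frac yS,\qquad Z=\varphi-\frac1{A\varphi}+\frac vS .
\]
By \eqref{eq:vbounds}, $v/S=O(A^{-1/2})$. The last relation therefore gives $\varphi=Z_++o(1)$ uniformly, and $\varphi$ is bounded by \eqref{eq:rmax}. Moreover, with integrals over one period,
\begin{equation}
\label{eq:Gamma}
\frac{\Gamma}{\lambda e_0^2}=\int(-Z'')_+\;j*\varphi\;d\theta,\qquad \int(-Z'')_+\,d\theta=\frac{e_0+e_1}{e_0}=O(1).
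\end{equation}
If $Z(0)_+\to0$, then $\varphi\to0$ uniformly. In that case $\Gamma=o(e_0^3)$, contrary to \eqref{eq:cost}. We may thus assume that $Z(0)$ has a positive limit.

By the moment bounds, we may also assume that $k$ and $j$ converge weakly to measures $k_\infty$ and $j_\infty$. The measure $k_\infty$ has mean $\lambda_\infty$, and $j_\infty$ is its tail density, or $\delta_0$ if $\lambda_\infty=0$. By the Arzel\`a--Ascoli theorem, $Z$ converges in $C^2_{\rm loc}$ to a solution $Z_\infty$ of $Z''=-k_\infty*Z_+$. This limit is concave and has bounded slope, so its positive part is integrable. Hence $\{Z_\infty>0\}$ is a bounded interval. Let $V$ and $J$ be the corresponding quantities in Lemma~\ref{lem:pulse}.

The rescaled period tends to infinity, because $\min Z\to-\infty$ and $Z'$ is bounded. Since $Z$ has only one maximum per period, $Z_+$ is supported in one fixed bounded interval and its translates by the period. On the period centered at $0$, the bound on the mean of $j$ therefore gives $j*\varphi\le o(1)+O(1/\Theta)$ for $|\theta|\ge\Theta$, for each large fixed $\Theta$. Letting $\Theta\to\infty$ in \eqref{eq:Gamma}, we obtain
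\begin{equation}
\label{eq:gain}
\Gamma\le(J+o(1))\,\lambda e_0^2 .
\end{equation}
Finally, take $p_0=0$ in \eqref{eq:approach}. Since $\log(1/\eta)\ge(\frac12-o(1))\ell$, we have $e^2\le e_0^2-(1-o(1))\gamma\ell$ when $Z$ crosses zero upward. Hence
\begin{equation}
\label{eq:V}
0<V^2\le1-\sigma .
\end{equation}

\medskip
\emph{Step 5: conclusion.} Suppose first that $w=0$. Then $\lambda_\infty=0$, and $J=\pi V^2/2$. Divide \eqref{eq:cost} and \eqref{eq:gain} by $e_0^3$, and use \eqref{eq:lambda} and \eqref{eq:V}:
\[
\frac23\le\frac{\pi}{2\kappa}\,\sqrt\sigma\,(1-\sigma)\le\frac{\pi}{3\sqrt3\,\kappa}.
\]
This contradicts $\kappa>\pi/(2\sqrt3)$.

Suppose next that $w>0$, and put $s=\sigma w^2<1$. We have $\lambda_\infty>0$ by Step~2, and $\lambda_\infty\le\sqrt s/\kappa$ by \eqref{eq:lambda}. Thus $q:=\pi\lambda_\infty/4<\sqrt{3s}/2$. Inequalities \eqref{eq:cost}, \eqref{eq:gain}, \eqref{eq:V}, and Lemma~\ref{lem:pulse} give
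\[
D(w)\le\lambda_\infty Jw^2\le\frac{E^2-1}2\,(w^2-s).
\]
Lemma~\ref{lem:recovery} now yields $s\le4q^2/3<s$, a contradiction.
\end{proof}

The proof also explains the form of the law. The factor $\sqrt R$ reflects the size of the pulse. The logarithm comes from \eqref{eq:approach}: before the actuator reaches its high-gain range, the orbit must cross the region where $\rho\approx1/p$, which requires $e_0^2/\gamma$ to be at least about $\log R$. An orbit with that amplitude dissipates correspondingly more during its recovery.

\section{Conclusions}
\label{sec:conclusion}

We asked when the linearization of an antithetic loop with a cascade plant predicts its global behavior. Boundedness holds for all parameters, but convergence does not follow from local stability. Whenever the imbalance is at least $3$, suitable rates produce an attracting oscillation around a stable equilibrium. The gain margin that excludes such oscillations for all cascades is finite at each imbalance and grows like $\frac{\pi}{2\sqrt3}\sqrt{R/\log R}$. A reported gain margin should therefore be read together with the equilibrium ratio of the two controller species.

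The results concern the deterministic controller without degradation of its species, and linear cascade plants. The examples require one sufficiently slow stage, and the asymptotic law comes without an explicit error bound. The bounds in Theorem~\ref{thm:main}(i) are not optimized. We have not determined $\safe(R)$ at any fixed $R$, the smallest imbalance at which hidden oscillations occur, or the maximal number of periodic orbits.

\end{document}
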